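# The Bode–Fano limit of monotone one-port circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bode–Fano limit bounds the bandwidth over which a passive linear one-port with shunt capacitance $C$ can be matched to a source of resistance $R$, however many elements it contains. The corresponding limit is determined for one-ports built from monotone nonlinear resistors and $n$ linear storage elements, driven by one sinusoid at a time at a fixed amplitude. With ideal transformers and gyrators allowed, the largest bandwidth with reflection at most $\rho\in(0,1)$ is asymptotic to $\frac{\pi}{RC}\frac{1+\rho}{1-\rho}\ln n$ as $n\to\infty$. Series/parallel circuits attain the same logarithmic order. The upper bound follows from an extension of Foster's reactance theorem to monotone circuits.

## I. Introduction

Classical circuit theory is as much about what cannot be built as about what can. Foster's theorem says that the susceptance of a lossless one-port increases with frequency [1], so a capacitor can be tuned out only at isolated frequencies. Bode [2] and Fano [3] quantified the cost. If a passive linear time-invariant (LTI) one-port has a capacitor $C$ across its terminals, its reflection coefficient $\Gamma$ with respect to a resistance $R$ obeys $\int_0^\infty\ln(1/|\Gamma|)\,d\omega\le\pi/(RC)$. The set $B$ of frequencies at which $|\Gamma|\le\rho$ therefore satisfies

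$$RC\,|B|\le\frac{\pi}{\ln(1/\rho)}.\tag{1}$$

Chaffey and Sepulchre [4], following Minty [5], propose monotone one-ports as the nonlinear counterpart of passive transfer functions. They connect monotone resistors and linear storage elements in series and parallel, and compute the periodic response one period at a time, by analogy with a frequency response. The passive frequency response, however, is also constrained *across* periods, as (1) shows. This paper asks whether monotone circuits inherit that constraint.

We show that they do, up to a logarithm of the number $n$ of storage elements. For single tones of a fixed amplitude, and with transformers and gyrators allowed, the optimal replacement for the right side of (1) is

$$(1+o(1))\,\pi\,\frac{1+\rho}{1-\rho}\,\ln n\qquad(n\to\infty).$$

Logarithmic growth occurs already in the series/parallel class of [4]. A passive time-invariant circuit with a unique, globally attracting steady state can thus exceed (1), for single tones, by any prescribed factor. The number of storage elements needed is exponential in that factor.

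The linear theory is surveyed in [6]. Established ways around it use active elements [7] or time modulation [8], [9]. Limits for nonlinear devices have been studied in energy harvesting, notably under white noise [10], [11], where the input power does not depend on the nonlinearity. Frequency responses of nonlinear systems are defined and analyzed in [12]–[14]. Closest in method are the frequency–power inequalities of Page [15] and of Skoog and Willems [16], which constrain the spectrum of a single trajectory of a monotone resistor. Here, trajectories of different periods are compared. We know of no earlier bound of Bode–Fano type for monotone circuits.

Section II explains where the logarithm comes from, and Section III defines the problem. Section IV proves the upper bound. Section V shows that its constant is attained asymptotically, and Section VI treats series/parallel circuits.

## II. Motivating example

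Consider a parallel LC tank with capacitance $1/(2m)$, tuned to $\omega_0+\sigma$ and driven at $\omega_0+\nu$. For large $\omega_0$, its admittance is close to $j(\nu-\sigma)/m$. Connect across it a *limiter*, the monotone resistor
$$i\in(\pi F/\sqrt8)\operatorname{sgn}v,\qquad \operatorname{sgn}0=[-1,1].$$
Balancing the rms phasors of the fundamental gives
$$I\in j(\nu-\sigma)V/m+F\,V/|V|,$$
where $V/|V|$ is read as the closed unit disc when $V=0$.

For $\nu\ne\sigma$, the solution is $V=zI$. The impedance $z$ depends continuously on $|I|$, is conjugated when $\nu-\sigma$ changes sign, and satisfies

$$|z|\le\frac{m}{|\nu-\sigma|},\qquad |I|^2\operatorname{Re}z=F|V|=\frac{Fm\sqrt{(|I|^2-F^2)_+}}{|\nu-\sigma|}.\tag{2}$$

This is the electrical analogue of Den Hartog's oscillator with dry friction [17]. The absorbed power decays like $|\nu-\sigma|^{-1}$, whereas with a linear resistor it decays like $|\nu-\sigma|^{-2}$. The powers absorbed by a bank of evenly tuned tanks therefore form a harmonic series.

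So far this is only a describing function calculation, and it ignores the shunt capacitor. Section VI turns it into a proof.

## III. Monotone one-ports and their bandwidth

### A. Signals and circuits

We write $|\cdot|$ for the Euclidean norm, $\operatorname{mean}$ for the average over a period, and $\|\cdot\|$ for the rms norm. The phasors $X^h$ of a $2\pi$-periodic signal are defined by
$$x(\theta)=\operatorname{mean}x+\sqrt2\operatorname{Re}\sum_{h\ge1}X^he^{jh\theta}.$$
A relation $A$ on $\mathbb R^n$ is *monotone* if $\langle x-x',a-a'\rangle\ge0$ for all $(x,a),(x',a')\in A$. It is *maximal* if it has no proper monotone extension.

**Definition 1.** A *monotone one-port of order $n$ with shunt capacitance $C$* is a system

$$\dot x+A(x)\ni b\,i,\qquad v=\langle b,x\rangle,\qquad b=(C^{-1/2},0,\dots,0),\tag{3}$$

where $A$ is a monotone relation on $\mathbb R^n$. Solutions are absolutely continuous and satisfy (3) almost everywhere.

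This covers every circuit with $n$ linear capacitors and inductors, one of them a capacitor $C$ across the port, whose other elements are monotone resistors, ideal transformers and gyrators. Ideal diodes and constant sources count as monotone resistors. Indeed, take the coordinates of $x$ to be $\sqrt{C_k}v_k$ and $\sqrt{L_k}i_k$. Then $A$ is the relation of the memoryless network left after removing the storage elements, and it is monotone by Tellegen's theorem.

### B. Matching

The port is driven through a resistance $R>0$:

$$v+Ri=e,\qquad e(t)=\sqrt2E\cos\omega t.\tag{4}$$

The amplitude $E>0$ is the same at every frequency. Throughout, $0<\rho<1$.

**Definition 2.** A frequency $\omega>0$ is *$\rho$-matched* if (3)–(4) has a $2\pi/\omega$-periodic solution with $\|v-Ri\|\le\rho E$.

Equivalently, the port absorbs at least the fraction $1-\rho^2$ of the available power. Harmonics generated by the circuit count as reflection.

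Let $B$ be the set of $\rho$-matched frequencies and $|B|$ its outer Lebesgue measure. Define $W_n(\rho)$ as the supremum of $RC|B|$ over monotone one-ports of order at most $n$. Rescaling voltage, current and time shows that it does not depend on $R$, $C$ or $E$.

### C. Approximate solutions

Both of our constructions begin with an approximate solution and then add a small uniform loss. Replacing $A$ by $A+\eta I$ places a linear resistor in parallel with each capacitor and in series with each inductor.

**Lemma 1.** *Let $A$ be maximal monotone with domain $\mathbb R^n$, and let $\eta>0$. The one-port with relation $A+\eta I$, driven by (4), has a unique $2\pi/\omega$-periodic solution, which attracts all solutions exponentially.*

*Let $\tilde x,\tilde a,\tilde\imath,\gamma$ be square integrable signals of the same period, with $\tilde x\in H^1$, such that*
$$\langle x-\tilde x(t),a-\tilde a(t)\rangle\ge-\gamma(t)\quad\text{for all }(x,a)\in A\text{ and almost all }t.$$
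*Put $\tilde v=\langle b,\tilde x\rangle$, $r=\dot{\tilde x}+\tilde a-b\tilde\imath$ and $D=\operatorname{mean}\gamma+\|r+\eta\tilde x\|^2/(4\eta)$. Then the periodic solution satisfies*

$$\|v-Ri\|\le\|\tilde v-R\tilde\imath\|+\|e-\tilde v-R\tilde\imath\|+2\sqrt{RD}.\tag{5}$$

*Proof.* A maximal monotone differential inclusion with smooth forcing has a unique locally Lipschitz solution from each point of its domain [18, Ch. 3]. Here any two solutions approach each other at rate $\eta$, so the period map is a contraction. This proves the first claim.

Let $x$ be the periodic solution, with corresponding selection $a\in A(x)$. Then $d=x-\tilde x$ satisfies
$$\dot d+(a-\tilde a)+\eta d+(r+\eta\tilde x)=b(i-\tilde\imath).$$
Taking the inner product with $d$ and averaging gives
$$\operatorname{mean}\,(v-\tilde v)(i-\tilde\imath)\ge-\operatorname{mean}\gamma+\eta\|d\|^2-\|d\|\,\|r+\eta\tilde x\|\ge-D.$$
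Hence $\|(v-\tilde v)-R(i-\tilde\imath)\|^2\le\|(v-\tilde v)+R(i-\tilde\imath)\|^2+4RD$, which implies (5). ∎

## IV. A bandwidth limit for monotone one-ports

**Theorem 1.** *For all positive integers $n$ and $H$,*
$$W_n(\rho)\le\pi\,\frac{1+\rho}{1-\rho}\Big(1+\frac1H\Big)^2\big(\ln(4nH^2)+4\big).$$

Taking $H=\lceil\ln n\rceil$ gives $\pi\frac{1+\rho}{1-\rho}(\ln n+2\ln\ln n+O(1))$. The bound does not involve the number of resistors, their laws, or the topology. Its proof combines an inequality for pairs of frequencies with a rank argument.

### A. A reactance theorem

Regard a periodic solution of (3)–(4) as a function of the phase $\theta=\omega t$. It satisfies $bi-\omega x'\in A(x)$, and $v+Ri$ contains only the first harmonic. Call any $2\pi$-periodic solution with these two properties a *tone* of frequency $\omega$. Negative $\omega$ is allowed: reversing $\theta$ turns a tone of frequency $\omega$ into one of frequency $-\omega$.

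Let $V$ and $I$ be the fundamental phasors of a tone. Assume $V\neq0$, and shift $\theta$ so that $V>0$. Define
$$p=V\operatorname{Re}I,\qquad\beta=\operatorname{Im}(I/V),\qquad u=\frac1V\Big(\sqrt{\tfrac{H+1-h}{H}}\;X^h\Big)_{h\text{ odd},\ h\le H}.$$
Thus $p$ and $\beta$ are the power and susceptance at the fundamental. We regard $u$ as a real vector, of dimension at most $2nH$. One of its coordinates equals $\sqrt C$.

**Proposition 1.** *Any two such tones, with $\omega_1\ne\omega_2$, satisfy*

$$\Big|\langle u_1,u_2\rangle-\frac{\beta_1-\beta_2}{\omega_1-\omega_2}\Big|\le\frac\pi2\Big(1+\frac1H\Big)\frac{p_1+p_2}{V_1V_2\,|\omega_1-\omega_2|}.\tag{6}$$

For the sinusoidal response of a lossless LTI circuit, the right side vanishes. Letting $\omega_2\to\omega_1$ then gives $d\beta/d\omega=|u|^2\ge C$, which is Foster's theorem.

*Proof.* Put $\Delta=\omega_1-\omega_2$ and
$$\Phi(\tau)=\operatorname{mean}_\theta\langle x_1(\theta+\tau),x_2(\theta)\rangle=\text{const}+\sum_{h\ge1}\operatorname{Re}\big(X_1^h\cdot\overline{X_2^h}\,e^{jh\tau}\big).$$
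Apply monotonicity of $A$ to the first tone at phase $\theta+\tau$ and the second at phase $\theta$. Averaging over $\theta$ gives
$$\operatorname{mean}_\theta\big(v_1(\theta+\tau)-v_2(\theta)\big)\big(i_1(\theta+\tau)-i_2(\theta)\big)+\Delta\,\Phi'(\tau)\ge0.$$
In every Fourier component other than the fundamental, $i=-v/R$. These components contribute nonpositively to the first term, so they may be dropped:
$$k(\tau):=p_1+p_2-\operatorname{Re}\big((V_1\bar I_2+I_1V_2)e^{j\tau}\big)+\Delta\,\Phi'(\tau)\ge0.$$

Let $s$ be the Fejér mean of the square wave,
$$s(\tau)=\frac4\pi\sum_{h\text{ odd},\ h\le H}\Big(1-\frac h{H+1}\Big)\frac{\sin h\tau}{h}.$$
Since $|s|\le1$, we have $|\operatorname{mean}(ks)|\le\operatorname{mean}k=p_1+p_2$. On the other hand, orthogonality gives
$$\operatorname{mean}(ks)=\frac{2H}{\pi(H+1)}\,V_1V_2\big(\beta_1-\beta_2-\Delta\langle u_1,u_2\rangle\big).$$
Together these give (6). ∎

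### B. Proof of Theorem 1

Put $G=\frac{1+\rho}{(1-\rho)R}$. Each $\omega\in B\cup(-B)$ has a tone with $V\ge(1-\rho)E/2$ and $R|I|\le(1+\rho)E/2$. For any two of these tones, $|\beta_k|\le G$ and $p_k/(V_kV_l)\le G$. By (6),

$$\Big|\langle u_k,u_l\rangle-\frac{\beta_k-\beta_l}{\omega_k-\omega_l}\Big|\le\frac{\pi(1+1/H)G}{|\omega_k-\omega_l|},\qquad|\langle u_k,u_l\rangle|\le\frac{9G}{|\omega_k-\omega_l|}.\tag{7}$$

Let $0<w<|B|$, and set $d=2nH$, $M_0=2d(H+1)$ and $\delta=2w/M_0$. The set $B\cup(-B)$ has outer measure greater than $M_0\delta$. A greedy choice therefore gives $M_0$ points in it at mutual distances at least $\delta$. We always index frequencies in increasing order, so that $|\omega_k-\omega_l|\ge\delta|k-l|$.

We first discard the large vectors, using the standard trace bound on rank (see, for example, [19]). Suppose that $m$ of the vectors have $|u_k|^2>18G/\delta$, and normalize them to unit length. By (7), the off-diagonal entries of their Gram matrix have modulus at most $1/(2|k-l|)$. This matrix has trace $m$, rank at most $d$, and squared Frobenius norm at most $m(1+\pi^2/12)\le2m$. The Cauchy–Schwarz inequality for its eigenvalues gives $m^2\le2md$, so $m\le2d$.

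We may therefore keep $M=2dH=4nH^2$ frequencies with $|u_k|^2\le18G/\delta$. Montgomery and Vaughan [20] proved that, for $\delta$-separated points, the matrix with entries $1/(\omega_k-\omega_l)$ and zero diagonal has operator norm at most $\pi/\delta$. Hence
$$\sum_{k\ne l}\frac{\beta_k-\beta_l}{\omega_k-\omega_l}\le\frac{2\pi GM}\delta.$$
Also, $\sum_{k\ne l}1/|k-l|\le2M\ln M$. All the $u_k$ share a coordinate equal to $\sqrt C$, so (7) gives
$$CM^2\le\Big|\sum_ku_k\Big|^2\le\frac{GM}\delta\Big(18+2\pi+2\pi\big(1+\tfrac1H\big)\ln M\Big).$$
Finally, $M\delta=2w/(1+1/H)$ and $18+2\pi<8\pi$. Thus $Cw\le\pi G(1+1/H)^2(\ln M+4)$, and we let $w\uparrow|B|$. ∎

## V. Diode circuits attain the limit

**Theorem 2.** *For every $\rho\in(0,1)$,*
$$\lim_{n\to\infty}\frac{W_n(\rho)}{\ln n}=\pi\,\frac{1+\rho}{1-\rho}.$$
*The limit is approached by circuits of capacitors, linear resistors, ideal diodes, transformers, gyrators and one constant bias source. Each is passive at its port, is $\rho$-matched on an interval of the required length, and has a unique, globally attracting periodic response.*

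The idea is to choose the state trajectories first, so that (6) is nearly an equality, and then to build a memoryless network that fits them. Lemma 2 provides the network, and Lemma 3 the trajectories.

### A. Interpolation by diodes

The following construction is related to the extension lemma of Debrunner and Flor [21].

**Lemma 2.** *Let $(x_k,a_k)$ be finitely many points of $\mathbb R^n\times\mathbb R^n$ with $\langle x_k-x_l,a_k-a_l\rangle\ge-\gamma$ for all $k,l$. There is a maximal monotone relation $A$ with domain $\mathbb R^n$, realized by ideal diodes, transformers, gyrators and one constant source, such that all $(x,a)\in A$ satisfy*
$$|a|\le\max_l|a_l|,\qquad\langle x-x_k,a-a_k\rangle\ge-\gamma/2\quad\text{for all }k.$$

*Proof.* The matrix $S_{kl}=\frac12\langle a_k-a_l,x_k+x_l\rangle$ is skew-symmetric. Let $(x,a)\in A$ when there are $\lambda,z,\mu$ with
$$a=\sum_k\lambda_ka_k,\qquad z_k=\mu-\langle a_k,x\rangle+(S\lambda)_k,\qquad\sum_k\lambda_k=1,$$
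$$\lambda_k\ge0,\qquad z_k\ge0,\qquad\lambda_kz_k=0.$$
The second line describes ideal diodes, and $\sum\lambda_k=1$ is a current source with voltage $\mu$. The linear map $(x,\lambda,\mu)\mapsto(a,z,-\sum\lambda_k)$ is skew-symmetric, so it is realized by transformers and gyrators [22]. In particular, $A$ is monotone.

If either $x$ or $x+a$ is prescribed, the conditions on $\lambda$ form a variational inequality for a continuous map on the simplex. This has a solution by Brouwer's theorem. Hence $A$ has full domain, and $I+A$ is onto, which implies maximality.

The bound on $|a|$ is immediate. From $\sum\lambda_kz_k=0$ we get $\mu=\langle a,x\rangle$. Then $z_k\ge0$ reads $\langle a_k-a,x\rangle\le(S\lambda)_k$, and so
$$\langle a_k-a,x_k-x\rangle\ge\tfrac12\sum_l\lambda_l\langle a_k-a_l,x_k-x_l\rangle\ge-\gamma/2.\qquad∎$$

### B. An extremal kernel

**Lemma 3.** *Fix $\gamma\in(0,1)$ and $\varepsilon\in(0,\frac12)$. There is an integer $H$ such that, for all large $L$, there exist weights $w_{hk}\ge0$, indexed by $1\le h\le H$ and $|k|\le L^{1+\varepsilon}$, with two properties. First,*
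$$w_{10}\ge(2\pi-o(1))\frac{\ln L}L\qquad(L\to\infty).$$
*Second, $\Phi(\Delta,\tau)=\sum_{h,k}w_{hk}\cos(h\tau+2\pi k\Delta/L)$ satisfies*

$$2-2\cos\tau+\Delta\,\partial_\tau\Phi\ge-8\gamma\quad\text{for all }\tau\text{ and }|\Delta|\le(1-\varepsilon)L.\tag{8}$$

*Proof.* Write
$$f(\tau)=\pi|\sin\tau|=\sum_{h=2,4,\dots}f_h(1-\cos h\tau),\qquad f_h=\frac4{h^2-1},\qquad\sum f_h=2.$$
With $\alpha=\gamma^{-2}$, define
$$g_1(\Delta)=\frac{2\arctan\Delta}\Delta+\frac{2\alpha^2}{1+j\alpha^2\Delta},\qquad g_h(\Delta)=\frac{\alpha f_h}{1-jh\alpha\Delta}\quad(h\text{ even}),$$
and $g_h=0$ for odd $h>1$. These functions are positive definite, because
$$\frac1{1\pm j\Delta}=\int_0^\infty e^{-s}e^{\mp js\Delta}\,ds,\qquad\frac{\arctan\Delta}\Delta=\int_0^1\operatorname{Re}\frac1{1+js\Delta}\,ds.$$

Set $K=2-2\cos\tau+\sum_h\operatorname{Re}\big(jh\Delta\,g_h(\Delta)e^{jh\tau}\big)$. Then $K=T_1+T_2+T_3$, where
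$$T_1=2-2\operatorname{Re}\frac{e^{j\tau}}{1+j\alpha^2\Delta},\qquad T_3=-2\arctan\Delta\,\sin\tau,$$
$$T_2=f(\tau)-2+\sum_hf_h\operatorname{Re}\frac{e^{jh\tau}}{1-jh\alpha\Delta}=f(\tau)-\int_0^\infty e^{-s}f(\tau+\alpha\Delta s)\,ds.$$
Since $f$ is subadditive, the integral form shows that $T_2$ is smallest at $\tau=0$. Evaluating both forms there gives $T_2\ge-\min(2,\pi\alpha|\Delta|)$. We also have
$$T_1\ge\max\Big(0,\,2-\frac2{\alpha^2|\Delta|}\Big),\qquad T_2\ge f(\tau)-2-\frac1{\alpha|\Delta|},\qquad T_3\ge-\min\big(2|\Delta|,f(\tau)\big).$$
Consequently:

- if $|\Delta|\ge\gamma$, then $K\ge-2\gamma^3-\gamma$;
- if $\gamma^3\le|\Delta|\le\gamma$, then $K\ge-4\gamma$;
- if $|\Delta|\le\gamma^3$, then $K\ge-\pi\gamma-2\gamma^3$.

Thus $K\ge-6\gamma$ everywhere. The term of even index $h$ has modulus at most $f_h$, so we can truncate at some $h=H$ and retain $K\ge-7\gamma$.

Let $\kappa$ be the autocorrelation of a smooth nonnegative bump, with $\kappa(0)=1$ and support in $[-\varepsilon,\varepsilon]$. It is even and positive definite, and $0\le\kappa\le1$. Multiplying each $g_h$ by $\kappa(\Delta/L)$ replaces $K$ by a convex combination of $K$ and $2-2\cos\tau$, which preserves the lower bound. Define
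$$w_{hk}=\frac1L\int_{\mathbb R}\kappa(\Delta/L)\,g_h(\Delta)\,e^{-2\pi jk\Delta/L}\,d\Delta.$$
These numbers are nonnegative by Bochner's theorem. By periodization,
$$\kappa(\Delta/L)g_h(\Delta)=\sum_{k\in\mathbb Z}w_{hk}e^{2\pi jk\Delta/L}\qquad\text{for }|\Delta|\le(1-\varepsilon)L.$$

Each derivative of $\kappa(\Delta/L)g_h(\Delta)$ is bounded uniformly in $L\ge1$, so $w_{hk}=O\big((L/|k|)^m\big)$ for every $m$. Dropping the terms with $|k|>L^{1+\varepsilon}$ therefore changes $K$ by $O(L^{2+\varepsilon-\varepsilon m})$. Taking $m$ large proves (8). Finally,
$$Lw_{10}\ge\int_{\mathbb R}\kappa(\Delta/L)\frac{2\arctan\Delta}\Delta\,d\Delta=2\pi\ln L+O(1).\qquad∎$$

### C. Proof of Theorem 2

By Theorem 1, only the lower bound remains. Choose $\rho'\in(0,\rho)$ and $\gamma>0$ with $\rho'+\sqrt{5\gamma}\le\rho$. Take the weights of Lemma 3, and set
$$R=\frac{1+\rho'}{1-\rho'},\qquad E=1+R,\qquad C=\frac{w_{10}}2.$$

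For $0\le\nu\le(1-\varepsilon)L$, let $x^0(\nu,\theta)$ be the real vector listing the real and imaginary parts of
$$\sqrt{w_{hk}}\;e^{j(h\theta+2\pi k\nu/L)},$$
starting with $(h,k)=(1,0)$. Its dimension is at most $2H(2L^{1+\varepsilon}+1)$. Its norm is constant, and the inner product of two such vectors is $\Phi(\Delta,\tau)$, where $\Delta=\nu_1-\nu_2$ and $\tau=\theta_1-\theta_2$.

Let $\omega_0$ be large. Obtain $\tilde x$ from $x^0$ by adding $\cos\theta/(\omega_0\sqrt{w_{10}})$ to the second coordinate. Then $\tilde v=\sqrt2\cos\theta$. Put
$$\omega=\omega_0+\nu,\qquad\tilde\imath=\tilde v,\qquad\hat a=b\tilde\imath-\omega\,\partial_\theta\tilde x.$$

We check that the pairs $(\tilde x,\hat a)$ are nearly monotone. For two parameter values, write $c=\cos\theta_1-\cos\theta_2$ and $s=\sin\theta_1-\sin\theta_2$. Then
$$\tfrac12|\tilde x_1-\tilde x_2|^2=\Phi(0,0)-\Phi(\Delta,\tau)+\frac{cs}{\omega_0}+\frac{c^2}{2\omega_0^2w_{10}}.$$
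Since $(\partial_{\theta_1}+\partial_{\theta_2})(cs)=c^2-s^2$, we obtain, uniformly for fixed $L$,
$$\begin{aligned}\langle\tilde x_1-\tilde x_2,\hat a_1-\hat a_2\rangle&=2c^2-(\omega_1\partial_{\theta_1}+\omega_2\partial_{\theta_2})\tfrac12|\tilde x_1-\tilde x_2|^2\\&=c^2+s^2+\Delta\,\partial_\tau\Phi+O(1/\omega_0).\end{aligned}$$
Now $c^2+s^2=2-2\cos\tau$. By (8), we can fix $\omega_0$ so that this quantity is always at least $-9\gamma$.

The pairs $(\tilde x,\hat a)$ form a compact set. Choose a finite $\eta$-net $(x_k,a_k)$ in it, and let $A$ be given by Lemma 2. At each $(\nu,\theta)$, let $\tilde a$ be the second component of the nearest net point. Then $|r|\le\eta$, and all $(x,a)\in A$ satisfy
$$\langle x-\tilde x,a-\tilde a\rangle\ge-\tfrac92\gamma-2\eta\max|\hat a|.$$
Lemma 1 therefore applies with $D\le\frac92\gamma+O(\eta)\le5\gamma$, for small $\eta$ and all $\nu$. Since $\tilde v+R\tilde\imath=e$, (5) gives
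$$\|v-Ri\|\le R-1+2\sqrt{5R\gamma}\le(\rho'+\sqrt{5\gamma})E\le\rho E.$$

The circuit $A+\eta I$ is thus matched on an interval of length $(1-\varepsilon)L$, so
$$RC|B|\ge R(1-\varepsilon)(\pi-o(1))\ln L.$$
Given a large $n$, choose $L$ with $2H(2L^{1+\varepsilon}+1)=n$. This yields $\liminf W_n(\rho)/\ln n\ge\pi R\frac{1-\varepsilon}{1+\varepsilon}$. Now let $\varepsilon\to0$ and $\rho'\to\rho$.

It remains to arrange passivity. The shift $\theta\mapsto\theta+\pi$ acts on both $\tilde x$ and $\hat a$ by the orthogonal map $T=\operatorname{diag}((-1)^h)$, and $Tb=-b$. Choose the net invariant under $T$, so that $A$ commutes with $T$. The unique zero $x_*$ of $A+\eta I$ is then fixed by $T$, so $\langle b,x_*\rangle=0$. Monotonicity gives $\frac d{dt}\frac12|x-x_*|^2\le vi$ along every solution. ∎

## VI. Series/parallel circuits

**Theorem 3.** *There is an absolute constant $c_*>0$ with the following property. For every $\rho\in(0,1)$ and all $n\ge n_0(\rho)$, there is a series/parallel one-port of linear resistors, limiters and at most $n$ linear storage elements, with a capacitor $C$ across its port, which is $\rho$-matched on an interval of length at least*
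$$\frac{c_*\rho\ln n}{RC}.$$
*It has a unique, globally attracting periodic response.*

Every element of this circuit is passive, and by Theorem 1 the order $\ln n$ is optimal.

We first design the circuit in the phasor model of Section II. The basic cell behaves like a series resonator far from resonance, but absorbs very little power near it. Many such cells in parallel then cancel the susceptance of the capacitor. Section VI-C passes to exact solutions. Below, $M$ is a large even integer, and $c$ denotes absolute constants that may change from line to line.

### A. A weakly absorbing resonator

The cell is the series connection of an LC series resonator, with inductance $\frac12$ and model impedance $j\nu$, and $2M-1$ tanks with limiters. For $|k|<M$, tank $k$ has parameters
$$\sigma_k=\frac kM,\qquad m_k=\frac{t_k^{1/3}}{12M},\qquad F_k=\frac{36\,t_k^{-1/3}}{\ln M},\qquad\text{where }t_k=1-|\sigma_k|.$$
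These satisfy $\sum_km_k/t_k\le\frac12$ and $F_km_k=3/(M\ln M)$.

For $\nu\notin\{\sigma_k\}$, the cell has impedance $Z=j\nu+\sum_kz_k$, which is continuous in $|I|$. Any solution of $|I||Z|=1$ gives a phasor solution with voltage $1$ and current $y(\nu)=1/Z$.

**Lemma 4.** *For $\nu\notin\{\sigma_k\}\cup\{\pm1\}$, solutions can be chosen with $y(-\nu)=\overline{y(\nu)}$, $\operatorname{Re}y\ge0$, and*
$$|y(\nu)|\le\frac{c\,(1-|\nu|)^{-1/3}}{\ln M}\qquad(|\nu|<1),$$
$$\Big|y(\nu)-\frac1{j\nu}\Big|\le\frac1{|\nu|^3},\qquad\operatorname{Re}y(\nu)\le\frac6{|\nu|\ln M}\ln\frac{|\nu|+1}{|\nu|-1}\qquad(|\nu|>1).$$
*The tank voltages satisfy $\sum_k|V_k|^2/m_k\le|y|^2M\ln^2M$.*

*Proof.* By symmetry, assume $\nu>0$.

Suppose $\nu<1$. The $M/2$ points $\sigma_k$ in $(\nu-\frac12,\nu)$ have $t_k\ge(1-\nu)/2$. For these points,
$$F_k\le F_*:=\frac{36}{\ln M}\Big(\frac2{1-\nu}\Big)^{1/3},\qquad\sum\frac1{\nu-\sigma_k}\ge M\sum_{l=1}^{M/2}\frac1l\ge\frac M2\ln M.$$
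At $|I|=2F_*$, (2) therefore gives
$$|I|\operatorname{Re}Z\ge\frac{\sqrt3}2\cdot\frac3{M\ln M}\cdot\frac M2\ln M>1.$$
By continuity, $|I||Z|=1$ has a solution with $|I|\le2F_*$.

Suppose $\nu>1$. Then $|\nu-\sigma_k|\ge\nu t_k$, so $|Z-j\nu|\le1/(2\nu)$ and $|Z|\ge\nu/2$ for every $|I|$. A solution again exists by continuity. It has $|y|\le2/\nu$ and $|y-1/(j\nu)|\le\nu^{-3}$. By (2),
$$\operatorname{Re}y\le|y|\sum_k\frac{F_km_k}{\nu-\sigma_k}\le\frac6{\nu\ln M}\int_{-1}^1\frac{d\sigma}{\nu-\sigma}.$$

In both cases, $\sum_kF_k|V_k|=\operatorname{Re}y\le|y|$. The last claim follows because $F_k^2m_k\ge1/(M\ln^2M)$. ∎

### B. Cancelling the capacitor

Let $\delta=M^{-3}$ and $\Lambda=\delta(\mathbb Z+\frac12)$. This grid avoids $\pm1$ and every $\sigma_k$. Midpoint sums of a convex function are bounded by its integral, so Lemma 4 gives

$$\delta\sum_{s\in\Lambda}\operatorname{Re}y(s)\le\frac c{\ln M},\qquad\delta\sum_{s\in\Lambda}|1+s\operatorname{Im}y(s)|\le c,\qquad\delta\sum_{s\in\Lambda}|y(s)|^2\le c.\tag{9}$$

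Let $w(\sigma)=\frac1\pi\sqrt{(4M^2-\sigma^2)_+}$. For each $\sigma\in\Lambda\cap(-2M,2M)$, take a copy of the cell with all tunings shifted by $\sigma$, and with all admittances and limiter currents multiplied by $\delta w(\sigma)$. Connect these cells in parallel with the capacitor $C=\frac12$, an inductor tuning it to $\omega_0$, and a resistor equal to the source resistance $R$. The circuit has $16M^5+2$ storage elements.

Let $\nu\in\delta\mathbb Z$ with $|\nu|\le M$. With port voltage $V=1$, the model has port current $I=1/R+Y$, where
$$Y=j\nu+\delta\sum_{s\in\Lambda}w(\nu-s)\,y(s).$$
By (9), $0\le\operatorname{Re}Y\le cM/\ln M$.

For the imaginary part, put $q(s)=\big(w(\nu-s)-w(\nu+s)\big)/s$ for $s>0$. The supremum and total variation of $q$ are at most $c$. To see this, rescale to $M=1$: then $q$ has uniformly bounded derivative on $(0,\frac12]$, and is a product of functions of bounded variation on $[\frac12,\infty)$. The classical Hilbert transform of the semicircle gives
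$$\int_0^\infty q(s)\,ds=\text{p.v.}\!\int\frac{w(\sigma)}{\nu-\sigma}\,d\sigma=\nu.$$
Since $\operatorname{Im}y$ is odd, summing over positive $s\in\Lambda$ yields
$$\operatorname{Im}Y=\Big(\nu-\delta\sum_{s>0}q(s)\Big)+\delta\sum_{s>0}q(s)\big(1+s\operatorname{Im}y(s)\big).$$
The first term has modulus at most $c\delta$, and the second at most $c$. Hence $|Y|\le c_0M/\ln M$ for an absolute constant $c_0$. We choose

$$R=\frac{\rho\ln M}{2c_0M},\qquad\text{so that}\qquad|RY|\le\frac\rho2.\tag{10}$$

### C. Proof of Theorem 3

Split the state as $x=(\xi,\zeta)$. The vector $\xi$ contains the scaled capacitor voltage of each tank, including the tank at the port, and the scaled inductor current of each series resonator. The vector $\zeta$ contains the other state of each resonator. The exact circuit equations are
$$\dot\xi+\Omega\zeta+S\xi+N(\xi)\ni b\,i,\qquad\dot\zeta=\Omega\xi.$$
Here $\Omega=\omega_0I+\Sigma$ is the diagonal matrix of resonant frequencies. The matrix $S$ is skew-symmetric apart from a positive semidefinite term due to the resistor, and $N$ is the bounded maximal monotone relation of the limiters. None of $\Sigma$, $S$, $N$ or $b$ depends on $\omega_0$. The resulting relation $A$ is maximal monotone with full domain.

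Fix $\nu'\in[-M,M]$, and choose $\nu\in\delta\mathbb Z\cap[-M,M]$ with $|\nu-\nu'|\le\delta$. In these coordinates, the phasor solution of Section VI-B reads
$$2j(\nu-\Sigma)\,\Xi+S\,\Xi+N^1=b\,(1/R+Y).$$
Here $N^1$ is the fundamental of a selection $\chi(\theta)\in N(\xi^0(\theta))$, where $\xi^0=\sqrt2\operatorname{Re}(\Xi e^{j\theta})$. Each entry of $\chi$ is a square wave of mean zero, scaled down if the corresponding tank voltage vanishes. By Lemma 4 and (9),
$$|\Xi|^2\le\tfrac12+\tfrac12(1+M\ln^2M)\,\delta\sum_{s\in\Lambda}w(\nu-s)|y(s)|^2\le cM^2\ln^2M.$$

Let $\omega=\omega_0+\nu'$, and let $N^h$ be the phasors of $\chi$. Define $\tilde\xi$ to have mean zero, fundamental $\Xi$, and higher phasors
$$\Xi^h=-\big[\,j\big(h\omega-\Omega^2/(h\omega)\big)\big]^{-1}N^h\qquad(h\ge2).$$
Then $\|\tilde\xi-\xi^0\|=O(1/\omega_0)$ for fixed $M$. Let $\tilde\zeta$ be the time primitive of $\Omega\tilde\xi$ with mean zero, let $\tilde\imath$ be the sinusoid with phasor $1/R+Y$, and put
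$$\tilde x=(\tilde\xi,\tilde\zeta),\qquad\tilde a=(\Omega\tilde\zeta+S\tilde\xi+\chi,\;-\Omega\tilde\xi).$$

The linear part of $A$ is monotone and $\chi\in N(\xi^0)$. The hypothesis of Lemma 1 therefore holds with $\gamma(t)=2\sup|N|\cdot|\tilde\xi-\xi^0|$, whose mean tends to zero as $\omega_0\to\infty$. The residual $r$ has higher phasors $S\,\Xi^h$, whose total contribution tends to zero. Its fundamental is
$$j(\omega-\Omega^2/\omega)\,\Xi-2j(\nu-\Sigma)\,\Xi\;\longrightarrow\;2j(\nu'-\nu)\,\Xi.$$
Also, $\|\tilde x\|\to\sqrt2|\Xi|$. These limits are uniform in $\nu'$, since only finitely many $\nu$ occur. Taking $\eta=\delta$ and $\omega_0$ large gives
$$D\le3\delta|\Xi|^2\le\frac{c\ln^2M}M.$$

Drive the circuit $A+\eta I$, which is still series/parallel, with $E=2$. By (5) and (10),
$$\|v-Ri\|\le2|RY|+2\sqrt{RD}\le\rho+2\sqrt{RD}\le\rho E$$
once $M$ is large enough in terms of $\rho$. Thus $[\omega_0-M,\omega_0+M]$ is matched, and
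$$RC\cdot2M=\frac{\rho\ln M}{2c_0}.$$
Taking the largest even $M$ with $16M^5+2\le n$ completes the proof. ∎

## VII. Conclusions

Monotonicity couples the responses of a circuit at different periods. The coupling takes the form of Foster's reactance theorem with an error term controlled by the dissipated power. This error decays only like the inverse of the frequency separation, and it accumulates to exactly a logarithm in the matching bandwidth.

The results concern one tone at a time, at one amplitude, and do not assert that superpositions of tones are matched. The constructions use a high center frequency and very many elements, so they establish the limit rather than give practical designs. It remains open whether series/parallel circuits can attain the constant of Theorem 2.
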